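# The Zeno threshold of event-triggered linear programming without synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richert and Cortés solve linear programs over a network with a saddle-point dynamics in which an agent broadcasts when its squared sampling error reaches $\mu$ times its squared velocity, or when its variable reaches zero. They take $\mu\le 1/160$ and add triggers that force neighbors to synchronize. We determine how large $\mu$ can be without these added triggers. Under their standing assumptions (a constraint matrix of norm at most one and an exact regularization), the critical value is $3-2\sqrt2\approx0.1716$. For every $\mu$ strictly between this value and $1$, we construct a five-variable linear program and an initial state from which two groups of agents broadcast alternately, infinitely often, in finite time. Below the critical value, all executions have a bounded broadcast rate and converge, provided that an agent at rest with a nonzero error also broadcasts. Slightly above it, all non-Zeno executions still converge, so asynchronism limits the threshold before instability does. Whether Zeno executions exist at the critical value itself is left open.

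**Key words.** linear programming, event-triggered communication, saddle-point dynamics, Zeno behavior

## 1. Introduction

An event-triggered algorithm saves communication by letting each agent tolerate a mismatch between its state and the value its neighbors hold. Two effects can limit this tolerance. Large errors may destabilize the dynamics. They may also produce Zeno behavior, that is, infinitely many broadcasts in finite time, because one agent's broadcast changes the tolerances of its neighbors.

The linear programming algorithm of Richert and Cortés [1] guards against both effects. It restricts the relative thresholds to $\mu_i\le1/160$, and it makes neighbors synchronize when their broadcasts come too close together. The second measure is motivated in [1, Section 6.1] by a hypothetical execution in which agents provoke each other at ever shorter intervals. In this paper we show that such executions exist and locate the threshold at which they appear.

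*Literature review.* Relative-error triggers go back to Tabuada [2], and tolerances given by the inverse of a matrix norm appear for consensus in [3]. Garcia et al. [4] use tolerances that depend only on broadcast values. Nowzari and Cortés [5] add a synchronization trigger to this design and ask, in their Remark 5.2, whether it is necessary. We answer the analogous question for the dynamics of [1] and make no claim about consensus. Other distributed optimization schemes exclude Zeno behavior through constant or decaying additive tolerances [7, 8]. The survey [6] discusses the general difficulty.

Known negative results concern disturbances and tolerances driven by continuously measured signals [9, 10]. We know of no earlier Zeno example for an unperturbed system whose tolerances depend only on broadcast values.

The Lyapunov functions used in [1], and the strict one for the projected dynamics in [11], are discontinuous. Ours is quadratic. It follows the classical idea of Brayton and Moser [12] of adding a quadratic term to the saddle function. The fixed-point argument in our construction is the standard Lyapunov–Perron method.

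*Statement of contributions.* We keep the dynamics of [1] and only two of its five triggers, the one for relative error and the one for reaching zero. We let the first also fire when an agent is at rest with a nonzero error. Assume that the regularization is exact and that $\|A\|^2\le s$. Let $\theta_*$ be the positive root of

$$s\theta^2+(1+s)\theta=1, \tag{1.1}$$

and set $\mu_*=\theta_*^2$. The normalization $s=1$ of [1] gives $\mu_*=3-2\sqrt2$, more than 27 times $1/160$.

Our main result is a Zeno example for every common threshold $\mu\in(\mu_*,1)$ (Theorem 6.2). It starts with zero sampling errors and does not depend on the order in which simultaneous broadcasts are processed. It also applies to the triggers of [1] exactly as written, once the synchronization trigger is deleted.

The example is sharp. If all $\mu_i<\mu_*$, then every execution has a bounded broadcast rate and converges to a solution (Theorem 5.2).

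The same constant is the limit of Lyapunov arguments that use only the primal-dual state (Propositions 4.2 and 4.3). It is not a stability limit, since non-Zeno executions converge for all thresholds up to some $\mu_+>\mu_*$ (Theorem 4.4). We do not determine the largest threshold for which the algorithm with synchronization converges.

*Organization.* Sections 2 and 3 introduce the dynamics and the problem. Section 4 contains the Lyapunov analysis. Sections 5 and 6 treat thresholds below and above $\mu_*$, and Section 7 lists open questions.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For an index set $S$, $u_S$ is a subvector and $M_{SS}$ a principal submatrix.

### 2.2. Saddle-point dynamics for linear programming

Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, consider

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0. \tag{2.1}$$

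We fix $s>0$ and use the standing assumptions of [1], where $s=1$.

**SA #1:** $\|A\|^2\le s$.

**SA #2:** Problem (2.1) is feasible, and the minimizer of $c^Tx+\frac12\|x\|^2$ over its feasible set solves (2.1).

Let $d=n+m$ and $\xi=(x,z)\in\mathbb R^d$. Define

$$L(\xi)=c^Tx+\tfrac12\|x\|^2+z^T(Ax-b)+\tfrac12\|Ax-b\|^2,$$

and put $f=-\nabla_xL$ and $\phi=(f,\,Ax-b)$. Then

$$\phi(\xi)-\phi(\xi')=N(\xi'-\xi),\qquad N=\begin{pmatrix}I+A^TA&A^T\\-A&0\end{pmatrix}. \tag{2.2}$$

The projected vector field of [1] is

$$F_i(\xi)=\begin{cases}\max\{0,\phi_i(\xi)\},& i\le n\text{ and }x_i=0,\\ \phi_i(\xi),&\text{otherwise.}\end{cases}$$

We call $\xi^*=(x^*,z^*)$ a *KKT point* if

$$Ax^*=b,\qquad x^*\ge0,\qquad \nu^*:=-f(\xi^*)\ge0,\qquad (\nu^*)^Tx^*=0.$$

These are the optimality conditions of the quadratic program in SA #2. Hence KKT points exist, and $x^*$ solves (2.1).

Replacing each block of $N$ by a bound on its norm gives

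$$\|N\|\le\left\|\begin{pmatrix}1+s&\sqrt s\\ \sqrt s&0\end{pmatrix}\right\|=\frac1{\theta_*}. \tag{2.3}$$

Note that $0<\theta_*<1$.

## 3. Problem statement and network model

Agent $i\in\{1,\dots,d\}$ holds the coordinate $\xi_i$. We call it *primal* if $i\le n$ and *dual* otherwise. As in [1], agents that share a constraint are neighbors, so $F_i$ can be computed locally. The last value broadcast by agent $i$ is $\hat\xi_i$, and $e=(e_x,e_z)=\xi-\hat\xi$ is the error. Given thresholds $\mu_i>0$, we write $\theta_i=\sqrt{\mu_i}$ and $\bar\theta=\max_i\theta_i$.

**Algorithm 3.1 (Event-triggered linear programming without synchronization).** Start from any $(\xi,\hat\xi)$ with $x,\hat x\ge0$. Agent $i$ is *enabled* if

- **(E)** $e_i\ne0$ and $e_i^2\ge\mu_iF_i(\hat\xi)^2$, or
- **(Z)** $i\le n$ and $x_i=0<\hat x_i$.

If some agent is enabled, an arbitrary nonempty set of enabled agents broadcasts instantaneously, each setting $\hat\xi_i=\xi_i$. Otherwise $\dot\xi=F(\hat\xi)$ and $\hat\xi$ is constant.

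An agent with zero error is never enabled, so each agent broadcasts at most once at a given time. Once no agent is enabled, the state flows for a positive time. Rule (Z) keeps $x\ge0$. We write $\hat\xi(t)$ and $e(t)$ for the values after all broadcasts at time $t$, so that

$$|e_i(t)|\le\theta_i|F_i(\hat\xi(t))|\le\theta_i|\phi_i(\hat\xi(t))|. \tag{3.1}$$

An execution is *Zeno* if its broadcast times accumulate at a finite time. Otherwise it is defined for all $t\ge0$. Following [1], it is *persistently flowing* if it has finitely many broadcasts, or if infinitely many gaps between broadcast times exceed a fixed positive length.

**Remark 3.2 (Relation to the original triggers).** Rule (Z) is the trigger $\mathcal T_i^0$ of [1]. Rule (E) agrees with the trigger $\mathcal T_i^e$ of [1], except possibly when $F_i(\hat\xi)=0$ and $e_i\neq0$. In that case (E) always fires, as in [5]. We omit the request, send and synchronization triggers. •

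**Problem 3.3 (Largest admissible threshold).** Call $\bar\mu$ *admissible* if, for every linear program satisfying SA #1 and SA #2 and all $\mu_i\in(0,\bar\mu]$, every execution of Algorithm 3.1 is non-Zeno and has $x(t)$ converging to a solution of (2.1). Find the supremum of the admissible values.

## 4. Lyapunov analysis

Here we introduce a smooth Lyapunov function and use it to prove that non-Zeno executions converge. Throughout this section,

$$\theta=\theta_*,\qquad \beta=2s\theta,\qquad g=s\theta^2,\qquad \kappa=1-2g.$$

Equation (1.1) gives

$$\theta(1+s)=1-g,\qquad g=\frac{\theta(1-\theta)}{1+\theta},\qquad 1-5g=\frac{5\theta^2-4\theta+1}{1+\theta}>0. \tag{4.1}$$

In particular, $\kappa>0$.

### 4.1. Candidate Lyapunov function and its evolution

For a KKT point $\xi^*$, define

$$W(\xi)=L(\xi)-L(\xi^*)+\tfrac\beta2\|z-z^*\|^2.$$

Expanding at $\xi^*$ gives

$$W(\xi)=(\nu^*)^Tx+\tfrac12(\xi-\xi^*)^TP(\xi-\xi^*),\qquad P=\begin{pmatrix}I+A^TA&A^T\\A&\beta I\end{pmatrix}.$$

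The Schur complement $I+(1-1/\beta)A^TA$ is positive definite, because $1+s-s/\beta=\kappa/(2\theta)>0$. Thus $P\succ0$, and on $\{x\ge0\}$ the function $W$ dominates a positive multiple of $\|\xi-\xi^*\|^2$.

The evolution of $W$ is governed by the following quadratic forms in two scalar variables:

$$\begin{aligned}Q_\lambda(v,p)={}&v^2+\beta vp+\big(\beta+(\beta-1)\lambda\big)p^2-\frac\kappa2(v^2+\lambda p^2)\\&-\frac{\theta^2}{2\kappa}\Big[\big((1+\lambda)v+\lambda p\big)^2+\lambda(v+\beta p)^2\Big].\end{aligned}$$

**Lemma 4.1 (A scalar inequality).** *For $\lambda\in[0,s]$ and $(v,p)\neq0$, one has $Q_\lambda(v,p)\ge0$. Equality holds only if $\lambda=s$ and $p=-\theta v$.*

*Proof.* As a polynomial in $\lambda$, $Q_\lambda$ has degree at most two, and the coefficient of $\lambda^2$ is $-\theta^2(v+p)^2/(2\kappa)$. It is therefore concave in $\lambda$, and it suffices to examine the endpoints.

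At $\lambda=0$,

$$Q_0=\beta\Big(p+\frac v2\Big)^2+\Big(1-\frac\kappa2-\frac\beta4-\frac{\theta^2}{2\kappa}\Big)v^2.$$

By (4.1), the last coefficient equals

$$\frac{\theta(2-\theta)}{1+\theta}-\frac{\theta^2}{2\kappa}=\frac{\theta(1-\theta)(4-3\theta+5\theta^2)}{2\kappa(1+\theta)^2}>0.$$

Hence $Q_0$ is positive definite.

At $\lambda=s$, the coefficients of $v^2$, $vp$ and $p^2$ are, respectively,

$$\frac{1+2g}2-\frac{(1-g)^2+g}{2\kappa},\qquad 2s\theta-\frac{s\theta(1+g)}{\kappa},\qquad s\Big(\frac\kappa2-\frac{g+4g^2}{2\kappa}\Big).$$

Substituting $\kappa=1-2g$ yields

$$Q_s=\frac{s(1-5g)}{2\kappa}(\theta v+p)^2,$$

and the result follows from (4.1). ∎

**Proposition 4.2 (Evolution of $W$).** *Under SA #1 and SA #2, the following hold along every execution of Algorithm 3.1.*

1. *If $\bar\theta\le\theta_*$, then $W$ is nonincreasing.*
2. *There exist $\gamma,c_0>0$ and $\theta_+>\theta_*$, depending only on $s$, such that for $\bar\theta\le\theta_+$ the function $W_\gamma=W+\frac\gamma2\|e_z\|^2$ does not increase at broadcasts and satisfies $\dot W_\gamma\le-c_0\|F(\hat\xi)\|^2$ between them.*

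*Proof.* Broadcasts leave $W$ unchanged and do not increase $\|e_z\|$, so we consider flow. Write $F=F(\hat\xi)=(v,r)$ and $p=\hat x-x^*$, so that $r=Ap$. Then

$$\dot W=\nabla W(\hat\xi)^TF+(PF)^Te.$$

By the definition of $F$, we have $v=f(\hat\xi)+\nu$, where $\nu\ge0$ and $\nu^T\hat x=\nu^Tv=0$. Therefore

$$\nabla W(\hat\xi)^TF=-\|v\|^2+\|r\|^2+\beta\,p^TA^T(\hat z-z^*).$$

From (2.2),

$$A^T(\hat z-z^*)=-v+(\nu-\nu^*)-(I+A^TA)p.$$

Moreover, $p^T(\nu-\nu^*)=-\nu^Tx^*-(\nu^*)^T\hat x\le0$. It follows that

$$\nabla W(\hat\xi)^TF\le-\|v\|^2-\beta v^Tp-\beta\|p\|^2-(\beta-1)\|r\|^2.$$

Let $v_j,p_j$ be the coordinates of $v,p$ in an orthonormal eigenbasis of $A^TA$, with eigenvalues $\lambda_j\in[0,s]$. Since

$$PF=\big((I+A^TA)v+A^TAp,\ A(v+\beta p)\big),$$

the last inequality reads

$$\nabla W(\hat\xi)^TF\le-\sum_jQ_{\lambda_j}(v_j,p_j)-\frac\kappa2\|F\|^2-\frac{\theta^2}{2\kappa}\|PF\|^2.$$

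Set $\tilde e=e-(\theta^2/\kappa)PF$. Completing the square and using $\|e\|\le\bar\theta\|F\|$, we obtain

$$\dot W\le-\sum_jQ_{\lambda_j}(v_j,p_j)-\frac{\kappa}{2\theta^2}\|\tilde e\|^2+\frac\kappa2\Big(\frac{\bar\theta^2}{\theta^2}-1\Big)\|F\|^2. \tag{4.2}$$

Lemma 4.1 now gives the first claim.

For the second claim, Young's inequality gives

$$\frac{d}{dt}\,\frac\gamma2\|e_z\|^2=\gamma r^Te_z\le\frac{\gamma\theta^2}{\kappa}\sum_j\lambda_jp_j(v_j+\beta p_j)+\frac{\gamma^2\theta^2}{2\kappa}\|r\|^2+\frac{\kappa}{2\theta^2}\|\tilde e\|^2.$$

Adding this to (4.2) cancels the terms in $\tilde e$ and replaces $Q_\lambda$ by

$$Q_\lambda+\gamma G_\lambda-\frac{\gamma^2\theta^2}{2\kappa}\lambda p^2,\qquad G_\lambda=-\frac{\theta^2}{\kappa}\lambda p(v+\beta p). \tag{4.3}$$

Consider the compact set $[0,s]\times\{v^2+p^2=1\}$. At the zeros of $Q$ in this set, Lemma 4.1 gives $G=s\theta^3v^2>0$. Thus $G$ has a positive lower bound on a neighborhood of these zeros, and $Q$ has one outside that neighborhood. For a sufficiently small $\gamma>0$, the expression (4.3) is consequently at least $c_1(v^2+p^2)$ for some $c_1>0$. Since $\|F\|^2\le(1+s)\sum_j(v_j^2+p_j^2)$,

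$$\dot W_\gamma\le-\Big[\frac{c_1}{1+s}-\frac\kappa2\Big(\frac{\bar\theta^2}{\theta^2}-1\Big)\Big]\|F\|^2.$$

It remains to take $\theta_+$ close enough to $\theta$. ∎

The range in the first claim cannot be enlarged by choosing another function of the state.

**Proposition 4.3 (No Lyapunov function of the state above $\mu_*$).** *Let $n=m=1$, $A=b=\sqrt s$, $c=0$, and $\mu_1,\mu_2>\mu_*$. No function of $\xi$ with a strict local minimum at the unique KKT point is nonincreasing along all executions.*

*Proof.* The KKT point is $\xi^*=(1,-1/\sqrt s)$. Start from $\xi=\xi^*$ with $e=\epsilon(1,\sqrt s\,\theta_*)$, where $0<\epsilon<1$. Then $\hat x>0$ and

$$F(\hat\xi)=Ne=\epsilon(1/\theta_*,-\sqrt s).$$

Thus $|e_i|=\theta_*|F_i|<\theta_i|F_i|$. No agent is enabled, and $\xi$ moves away from $\xi^*$. ∎

The same argument applies to the complete algorithm of [1], started with its timers reset and no pending messages.

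### 4.2. Convergence analysis

**Theorem 4.4 (Non-Zeno executions converge).** *Assume SA #1 and SA #2, and let all $\mu_i\le\mu_+:=\theta_+^2$. Along every non-Zeno execution of Algorithm 3.1, $\xi(t)$ converges to a KKT point. In particular, $x(t)$ converges to a solution of (2.1).*

*Proof.* By Proposition 4.2, $\xi$ is bounded and $\int_0^\infty\|F(\hat\xi(t))\|^2dt<\infty$. Choose $t_j\to\infty$ such that $F(\hat\xi(t_j))\to0$ and $\xi(t_j)\to\bar\xi$. By (3.1), $e(t_j)\to0$, so $\hat\xi(t_j)\to\bar\xi$ as well.

The definition of $F$ now gives $A\bar x=b$ and $f(\bar\xi)\le0$, with $f_i(\bar\xi)=0$ whenever $\bar x_i>0$. Hence $\bar\xi$ is a KKT point. The function $W_\gamma$ centered at $\bar\xi$ is nonincreasing and tends to zero along $t_j$. Therefore $\xi(t)\to\bar\xi$. ∎

## 5. Executions below the critical threshold

Here we exclude Zeno behavior when $\bar\theta<\theta_*$. By (2.3) and (3.1), the errors of a set of agents are then too small to cancel its velocities when they are broadcast. We show that some agent in the set must consequently fall silent. Let

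$$\eta=1-\frac{\bar\theta}{\theta_*},\qquad \delta=\frac{\eta\,\min_i\theta_i}{9\sqrt d}.$$

**Lemma 5.1 (No four rounds in a short interval).** *Assume SA #1 and $\bar\theta<\theta_*$. Let $(t_0,t_1]$ have length at most $\delta$ and end before any accumulation of broadcast times. Let $S\ne\emptyset$ be the set of agents that broadcast in it. Then $(t_0,t_1]$ cannot be split into four consecutive left-open, right-closed intervals in each of which every agent of $S$ broadcasts.*

*Proof.* Suppose that it can. Put

$$M_0=\|\phi_S(\hat\xi(t_0))\|,\qquad M=\max_{t\in[t_0,t_1]}\|\phi_S(\hat\xi(t))\|,\qquad \ell_i=\int_{t_0}^{t_1}|\dot\xi_i|\,dt.$$

By (3.1), $\|e_S(t_0)\|\le\bar\theta M_0$. We have $M_0>0$, since otherwise every agent of $S$ has zero error and zero velocity, and none can be the first to broadcast. Minkowski's inequality gives $\|\ell_S\|\le\delta M$.

The following estimates also hold between broadcasts that occur at the same time. The difference $\hat\xi_i-\hat\xi_i(t_0)$ is zero until agent $i$ first broadcasts, and afterwards it lies within $\ell_i$ of $e_i(t_0)$. By (2.2) and (2.3),

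$$M\le M_0+\frac{\bar\theta M_0+\delta M}{\theta_*}\le2M_0+\frac M2,$$

so $M\le4M_0$.

Let $u=\phi_S(\hat\xi(t_0))-N_{SS}e_S(t_0)$. Then $\|u\|\ge\eta M_0$, so some $i\in S$ has $|u_i|\ge\eta M_0/\sqrt d$. From the end of the first subinterval onward, every agent of $S$ has broadcast, and hence

$$|\phi_i(\hat\xi)-u_i|\le\frac{4\delta M_0}{\theta_*}<\frac{\eta M_0}{2\sqrt d},\qquad |e_i|\le\ell_i\le4\delta M_0<\theta_i\frac{\eta M_0}{2\sqrt d}.$$

During this period $\phi_i(\hat\xi)$ has constant sign and $|e_i|<\theta_i|\phi_i(\hat\xi)|$. Rule (E) can therefore enable $i$ only if $i$ is primal, $\hat x_i=0$ and $\phi_i(\hat\xi)<0$. There are three cases.

- If $i$ is dual, it does not broadcast again.
- If $i$ is primal and $\phi_i>0$, then $x_i$ increases strictly, and neither rule enables it again.
- If $i$ is primal and $\phi_i<0$, a broadcast under (Z) leaves it at rest with $x_i=\hat x_i=0$, so it is the last one. A broadcast under (E) makes $\hat x_i>0$, so the next one can only be under (Z).

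In all cases, $i$ broadcasts at most twice in the last three subintervals, a contradiction. ∎

**Theorem 5.2 (Persistent flow and convergence below $\mu_*$).** *Assume SA #1 and SA #2, and let all $\mu_i<\mu_*$. Every execution of Algorithm 3.1 has fewer than $4^d$ broadcast times in each interval $(t,t+\delta]$. It is non-Zeno and persistently flowing, and $x(t)$ converges to a solution of (2.1).*

*Proof.* Consider intervals $(t_0,t_1]$ of length at most $\delta$ that end before any accumulation time. We show by induction that, if at most $k$ distinct agents broadcast in such an interval, then it contains fewer than $4^k$ broadcast times.

The case $k=0$ is clear. If the claim failed for $k$, we could split the interval into four parts with at least $4^{k-1}$ broadcast times each. By induction, all $k$ agents would broadcast in each part, contrary to Lemma 5.1.

Taking $k=d$ gives the stated bound and excludes accumulation. Every interval of length $\delta$ then contains a broadcast-free interval of length at least $4^{-d}\delta$, which gives persistent flow. Convergence follows from Theorem 4.4. ∎

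## 6. Zeno executions above the critical threshold

In this section all agents use the same threshold $\mu=\theta^2$, where $\theta_*<\theta<1$.

The construction uses two weakly coupled groups, each with one primal and two dual agents. One group holds errors that account for almost all of its own velocity. These errors also drive the other group, which accumulates a smaller copy of them. When the first group broadcasts, the velocities collapse and the roles are exchanged. The main difficulty is to make each exchange occur sooner than the previous one.

### 6.1. Design of the two groups

The inequality $\theta>\theta_*$ is equivalent to $(1-\theta)/(\theta(1+\theta))<s$. We can therefore choose $\sigma_0\in(0,\theta)$ such that

$$\alpha:=\frac{1-\theta}{\theta(1+\sigma_0)}<s.$$

For small $\varepsilon>0$ and $\sigma$ near $\sigma_0$, define

$$a=\sqrt{\tfrac\alpha2}\begin{pmatrix}1\\1\end{pmatrix},\qquad \omega=\sqrt{\tfrac\alpha2}\begin{pmatrix}\sigma+\varepsilon\\ \sigma-\varepsilon\end{pmatrix},\qquad w=\|\omega\|^2=\alpha(\sigma^2+\varepsilon^2).$$

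Thus $\|a\|^2=\alpha$ and $a^T\omega=\alpha\sigma$. Define $\tau>0$ by $4\tau^2=\varepsilon(1+w+2\alpha\sigma)$, and set

$$A_0=\begin{pmatrix}a&-\varepsilon\omega\\-\varepsilon\omega&a\\2\tau&\tau\\ \tau&2\tau\end{pmatrix}\in\mathbb R^{6\times2}.$$

The matrix $I+A_0^TA_0$ has diagonal entries $q=1+\alpha+\varepsilon^2w+5\tau^2$ and off-diagonal entries $\varepsilon(1+w)$. We impose

$$q+\alpha\sigma=1/\theta. \tag{6.1}$$

This equation is polynomial in $(\sigma,\varepsilon)$. It holds at $(\sigma_0,0)$, where the derivative of its left side in $\sigma$ is $\alpha>0$. It thus has a solution $\sigma(\varepsilon)\to\sigma_0$ as $\varepsilon\to0$. We fix $\varepsilon>0$ so small that

$$0<\omega_j<\theta a_j\quad(j=1,2),\qquad \varepsilon^2<\alpha,\qquad \|A_0\|^2<s. \tag{6.2}$$

Note that $w<\theta^2\alpha<1$.

The matrix $A_0$ will form the first two columns of $A$. *Group 1* is $(x_1,z_1,z_2)$ and *group 2* is $(x_2,z_3,z_4)$. On these six coordinates, $N$ has the principal submatrix

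$$\begin{pmatrix}N_0&\varepsilon B\\ \varepsilon B&N_0\end{pmatrix},\qquad N_0=\begin{pmatrix}q&a^T\\-a&0\end{pmatrix},\qquad B=\begin{pmatrix}1+w&-\omega^T\\ \omega&0\end{pmatrix}.$$

For $E=(1,\omega)\in\mathbb R^3$, we have

$$N_0E=(1/\theta,-a),\qquad BE=E. \tag{6.3}$$

An error $E$ and a velocity $N_0E$ place the primal agent exactly at its threshold and the dual agents strictly below theirs. The identity $BE=E$ passes this error pattern to the other group.

### 6.2. Design of the broadcast times

We seek an execution divided into phases $k=1,2,\dots$ of lengths $h_k$. In phase $k$, the group with the parity of $k$ is the *leader* and the other group is the *follower*. The leader broadcasts at the end of the phase.

We measure broadcast values from a reference point $\xi^\circ$ at which the six group components of $\phi$ vanish. In phase $k$, let $\xi^\circ-\hat\xi$ equal $D_k\in\mathbb R^3$ on the leader, $D_{k+1}$ on the follower, and zero elsewhere. By (2.2), the unprojected velocities of the leader and follower are

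$$U_k=N_0D_k+\varepsilon BD_{k+1},\qquad V_k=N_0D_{k+1}+\varepsilon BD_k.$$

The leader accumulates its error over phases $k-1$ and $k$. Its primal agent must reach the threshold at the end of phase $k$. For $k\ge1$, we therefore require

$$D_k-D_{k+2}=h_{k-1}V_{k-1}+h_kU_k,\qquad (D_k-D_{k+2})_1=\theta\,(U_k)_1, \tag{6.4}$$

where the outer subscript $1$ denotes the primal component.

**Lemma 6.1 (Geometrically shrinking phases).** *There is $\lambda\in(0,1)$ such that, for every sufficiently small $\zeta>0$, equations (6.4) have a solution $(D_k,h_k)_{k\ge0}$ with*

$$h_k=\zeta\lambda^k(1+O(\zeta)),\qquad D_k=X_k(E+O(\zeta)),$$

*where $X_0=1$, $X_k>0$ and $X_{k+1}=O(\zeta)X_k$. All estimates are uniform in $k$.*

*Proof.* Introduce unknowns $y_k=(r_k,g_k,\delta_k)\in\mathbb R\times\mathbb R\times\mathbb R^2$ through

$$D_k=X_kE_k,\qquad E_k=(1,\omega+\delta_k),\qquad X_{k+1}=\varepsilon r_kX_k,\qquad h_k=r_k(1+g_{k+1}).$$

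When all $r_k$ are positive, division by $X_k$ shows that (6.4) is equivalent to

$$\begin{aligned}E_k-\varepsilon^2r_kr_{k+1}E_{k+2}&=(1+g_k)BE_{k-1}+(h_{k-1}+h_k)N_0E_k+\varepsilon^2h_kr_kBE_{k+1},\\ (1-\varepsilon^2r_kr_{k+1})/\theta&=\big(N_0E_k+\varepsilon^2r_kBE_{k+1}\big)_1.\end{aligned} \tag{6.5}$$

These equations are polynomial in $y_{k-1},\dots,y_{k+2}$. By (6.3), they hold at $y=0$, and their linear part is

$$\begin{aligned}g_k&=\omega^T\delta_{k-1}-(r_{k-1}+r_k)/\theta,\\ \delta_k&=g_k\omega-(r_{k-1}+r_k)a,\\ 0&=a^T\delta_k+\varepsilon^2r_k.\end{aligned} \tag{6.6}$$

We first find a decaying solution of (6.6) with positive $r_k$. Put $u_k=\omega^T\delta_k$ and $\Pi=\alpha(1+\sigma/\theta)$. Eliminating $g_k$ and $\delta_k$ gives

$$\begin{aligned}\alpha\sigma u_{k-1}&=\Pi(r_{k-1}+r_k)-\varepsilon^2r_k,\\ u_k&=wu_{k-1}-(\alpha\sigma+w/\theta)(r_{k-1}+r_k).\end{aligned} \tag{6.7}$$

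Since $\Pi>\varepsilon^2$, system (6.6) determines $y_k$ uniquely from $y_{k-1}$. We write it as $y_k=My_{k-1}$.

System (6.7) has a solution $(r_k,u_k)=\lambda^k(1,u)$ whenever $\lambda\neq0$ is a root of

$$\chi(\lambda)=(\lambda-w)\big(\Pi(1+\lambda)-\varepsilon^2\lambda\big)+\alpha\sigma(\alpha\sigma+w/\theta)(1+\lambda).$$

Now

$$\chi(0)=\alpha^2\sigma^2-\alpha w=-\alpha^2\varepsilon^2<0,\qquad \chi(w)>0.$$

Hence $\chi$ has a root $\lambda\in(0,w)\subset(0,1)$. Recovering $g_k$ and $\delta_k$ from (6.6) gives an eigenvector $y^\circ$ of $M$ with eigenvalue $\lambda$ and $r$-component $1$.

We next correct this solution for the nonlinear terms. System (6.5) has the form

$$y_k=My_{k-1}+R(y_{k-1},y_k,y_{k+1},y_{k+2}),$$

where $R$ is a polynomial map with no terms of degree below two. Choose $\Lambda\in(\lambda^2,\lambda)$ different from the modulus of every eigenvalue of $M$. Equip sequences with the norm $\|\psi\|_\Lambda=\sup_k\Lambda^{-k}\|\psi_k\|$.

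Let $P_-$ and $P_+$ be the spectral projections of $M$ for the eigenvalues of modulus below and above $\Lambda$. Define

$$(\Gamma\psi)_k=\sum_{1\le j\le k}M^{k-j}P_-\psi_j-\sum_{j>k}M^{k-j}P_+\psi_j,$$

where negative powers are taken on the range of $P_+$. Both sums are controlled by geometric series, so $\Gamma$ is bounded in $\|\cdot\|_\Lambda$. Also, $(\Gamma\psi)_k-M(\Gamma\psi)_{k-1}=\psi_k$ for $k\ge1$.

Write $y_k=\zeta\lambda^ky^\circ+\psi_k$, and let $\mathcal R(\psi)$ be the resulting sequence of values of $R$. On the ball $\|\psi\|_\Lambda\le\zeta$, we have $y_k=O(\zeta\lambda^k)$. Since $\lambda^2<\Lambda$, it follows that $\|\mathcal R(\psi)\|_\Lambda=O(\zeta^2)$. Moreover, $\mathcal R$ has Lipschitz constant $O(\zeta)$ on this ball.

For small $\zeta$, the map $\Gamma\mathcal R$ is therefore a contraction of the ball. Its fixed point has norm $O(\zeta^2)$ and gives a solution of (6.5). In this solution,

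$$r_k=\zeta\lambda^k(1+O(\zeta))>0,\qquad g_k=O(\zeta),\qquad \delta_k=O(\zeta),$$

which proves the lemma. ∎

### 6.3. The linear program and its executions

It remains to embed the groups in a linear program and to reach phase 1 from a state with zero errors. A single use of rule (Z) accomplishes the latter.

**Theorem 6.2 (Zeno executions above $\mu_*$).** *Let $s>0$, $\mu\in(\mu_*,1)$ and $T>0$. There exist a linear program with $n=5$ and $m=6$ satisfying SA #1 and SA #2, and an initial state with $\hat\xi=\xi$, such that every execution of Algorithm 3.1 from this state with all $\mu_i=\mu$ has the following properties.*

1. *Its broadcast times accumulate at a time $t_\infty<T$.*
2. *Every broadcast after the first is caused by rule (E).*
3. *As $t\uparrow t_\infty$, $x(t)$ tends to an infeasible point.*

*Proof.* We may assume that $T\le\theta/2$. Set $t_0=T/2$. Let $\mathbf e_5,\mathbf e_6$ be the last two unit vectors of $\mathbb R^6$, and fix $\rho>0$ with $\|A_0\|^2+\rho^2<s$. We take $\zeta$ small in Lemma 6.1, and afterwards take $Y$ large. Constants in $O(\zeta)$ do not depend on $k$ or $Y$.

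*The data.* For a vector $p\in\mathbb R^6$ specified below, let

$$A=\big(A_0\ \ \ p/Y\ \ \ \rho\mathbf e_5\ \ \ \rho\mathbf e_6\big),\qquad x^*=(1,1,0,1,1),\qquad b=Ax^*.$$

The reference point is $x^\circ=(1,1,0,0,0)$, $z^\circ=0$. It satisfies

$$Ax^\circ-b=-\rho(\mathbf e_5+\mathbf e_6).$$

Choose $c_1,c_2,c_4,c_5$ so that

$$f_1(\xi^\circ)=f_2(\xi^\circ)=0,\qquad f_4(\xi^\circ)=f_5(\xi^\circ)=-1.$$

These four costs and $b$ do not depend on $p$ or $Y$. The six group components of $\phi(\xi^\circ)$ vanish, as required.

Initially, let $\xi^\circ-\xi$ equal $D_1$ on group 1 and $D_2$ on group 2. Set $x_3=Y$, $x_4=x_5=z_5=z_6=0$, and $\hat\xi=\xi$.

Compared with $\hat x_3=0$, the value $\hat x_3=Y$ adds $-A_0^Tp$ to the velocities of $(x_1,x_2)$ and adds $p_1,\dots,p_4$ to those of $z_1,\dots,z_4$. This linear map of $p$ is invertible because the last two rows of $A_0$ are independent. Choose $p$ so that the initial velocity is $h_0V_0/t_0$ on group 1 and zero on group 2. Since $h_0V_0$, $U_1$ and $V_1$ are $O(\zeta)$, we have $p=O(\zeta)$, independently of $Y$.

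Finally,

$$f_3(\hat\xi)=-c_3-\hat x_3-Y^{-1}p^T(\hat z+A\hat x-b).$$

Choose $c_3$ so that initially $f_3=-Y/t_0$. Then $c_3=Y(1/t_0-1)+O(1/Y)$, which tends to infinity with $Y$.

*The standing assumptions.* For large $Y$,

$$\|A\|^2\le\|A_0\|^2+\rho^2+\|p\|^2/Y^2<s.$$

Columns $1,2,4,5$ of $A$ are independent, because $a$ and $\omega$ are. Every feasible $x$ therefore satisfies $\|x-x^*\|\le Cx_3$, with $C$ independent of $Y\ge1$. Consequently,

$$c^T(x-x^*)\ge(c_3-C')x_3,\qquad \tfrac12\|x\|^2-\tfrac12\|x^*\|^2\ge-2Cx_3,$$

where $C'$ is also independent of $Y$. For large $Y$, the point $x^*$ uniquely minimizes both $c^Tx$ and $c^Tx+\frac12\|x\|^2$ on the feasible set. This proves SA #2.

*The initial interval.* For $0<t\le t_0<\theta$, every error equals $t$ times the corresponding velocity, so (E) enables no agent. The variables $x_1,x_2$ stay within $O(\zeta)$ of $1$. At time $t_0$, the agent holding $x_3$ reaches zero and broadcasts under (Z). The group velocities become $U_1$ and $V_1$, while the group errors are $h_0V_0$ and $0$.

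*The agents outside the groups.* We check that these agents make no other broadcast as long as $t\le T$ and the states and broadcast values of both groups are within $O(\zeta)$ of $\xi^\circ$. Both conditions hold throughout the execution described below.

We have $f_4,f_5=-1+O(\zeta)$. After $t_0$, we also have $f_3=-c_3+O(1/Y)<0$. Hence these three variables rest at zero with zero error.

The velocities of $z_5,z_6$ are $-\rho+O(\zeta)$ at every stage. Their errors are at most $(\theta/2)(\rho+O(\zeta))$ in absolute value, so they are not enabled.

Under the same conditions, $x_1,x_2,\hat x_1,\hat x_2$ are positive. Neither the projection nor rule (Z) affects the groups.

*Flow in phase $k$.* Let $t_k=t_{k-1}+h_k$. Suppose that at time $t_{k-1}$ the broadcast values are those prescribed for phase $k$, the leader's error is $h_{k-1}V_{k-1}$, and the follower's error is zero. We have just verified this for $k=1$.

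By (6.3) and Lemma 6.1,

$$U_k=X_k\big((1/\theta,-a)+O(\zeta)\big).$$

By (6.4), the leader's error during the phase is

$$D_k-D_{k+2}-(t_k-t)U_k=X_k(E+O(\zeta)).$$

Since $0<\omega_j<\theta a_j$, its dual agents are not enabled. Its primal error is positive and strictly increasing, and by (6.4) it reaches $\theta(U_k)_1$ exactly at $t_k$.

The follower's error is $(t-t_{k-1})V_k$. Since $h_k<\theta$, none of its agents is enabled. The next broadcast is therefore made at $t_k$ by the leader's primal agent alone.

*The remaining broadcasts at $t_k$.* Dual velocities depend only on primal broadcast values. After this first broadcast, all four dual agents in the groups thus have their velocities of phase $k+1$.

For the leader's dual agents, these velocities are $X_{k+1}(\varepsilon\omega_j+O(\zeta))$. They are nonzero and of size $O(\zeta)X_k$, whereas the errors are $X_k(\omega_j+O(\zeta))$. Both agents are therefore enabled, and each remains so until it broadcasts.

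The follower's dual agents already have the errors and velocities prescribed for the start of phase $k+1$. The preceding flow estimates, with $k+1$ in place of $k$, show that they are not enabled.

The follower's primal agent has error $O(\zeta)X_k$. While a nonempty set $J$ of the leader's dual agents has yet to broadcast, its velocity is

$$-X_k\Big(\varepsilon\sum_{j\in J}\omega_j^2+O(\zeta)\Big).$$

It is therefore not enabled either.

Whatever the processing order, exactly the three agents of the leader broadcast at $t_k$. Their offset from $\xi^\circ$ becomes $D_{k+2}$ and their error becomes zero. The other group has error $h_kV_k$. This is the induction hypothesis for phase $k+1$.

*Accumulation.* For small $\zeta$,

$$t_\infty=t_0+\sum_{k\ge1}h_k=T/2+O(\zeta)<T.$$

Since $X_k\to0$, we have $x(t)\to x^\circ$ as $t\uparrow t_\infty$. This point violates the last two constraints. ∎

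**Remark 6.3 (The example under the original triggers).** In these executions, no agent ever has zero velocity and nonzero error. By Remark 3.2, rule (E) can be replaced by the trigger $\mathcal T_i^e$ of [1]. If the timers start at zero, no request is pending, and $T$ is smaller than every request period, then the request and send triggers of [1] never fire. Theorem 6.2 thus also holds for [1, Algorithm 6.2] with only its synchronization trigger deleted. •

Theorems 5.2 and 6.2 together solve Problem 3.3.

**Corollary 6.4 (Exact threshold).** *Under SA #1 and SA #2, the supremum of the admissible thresholds of Algorithm 3.1 is*

$$\mu_*=\frac{4}{\big(1+s+\sqrt{(1+s)^2+4s}\,\big)^2}.$$

*For $s=1$, it equals $3-2\sqrt2$.*

## 7. Conclusions and future work

Under the standing assumptions of [1], and with the error trigger in the form (E), the bound $1/160$ can be replaced by any number below $3-2\sqrt2$ while three of the five triggers are removed. For this reduced algorithm, it cannot be replaced by any number above $3-2\sqrt2$. Just above that value, a Lyapunov function involving the errors still decreases, yet the agents can provoke each other into infinitely many broadcasts in finite time.

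Several questions remain open. We have not decided whether Zeno executions exist at $\mu=\mu_*$, or determined the largest threshold when synchronization is retained. Our example uses exactly tuned real data, and we do not claim that its Zeno behavior survives perturbation. Finally, the rate bound in Theorem 5.2 is exponential in the number of agents, and it would be useful to know whether a polynomial bound holds.
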